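# A short proof of the iteration bound for smoothing based robust recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main iteration bound of Sun, Lei, Li, Li and Kuang for least-absolute recovery with a convex penalty. Their method smooths the $\ell_1$-loss by infimal convolution with the $p$-th power of a norm, $p\ge2$, and applies the accelerated proximal gradient (APG) method. For $p>2$ this kernel has unbounded curvature. We observe that clipping its slope at the Lipschitz constant of the loss leaves the smoothed loss unchanged. The approximation error, the quadratic upper bound and the gradient formula then follow from one function of one variable. Together with the standard APG estimate, which we also prove, this gives the theorem with its original constants. No Hessian matrix, conjugate function or regularity of a proximal map is needed.

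**Keywords:** Robust sparse recovery; Infimal convolution; Clipped kernel; Proximal gradient

## 1. Introduction

### 1.1. Background

When measurements $\mathbf y\in\mathbb R^M$ of a signal $\mathbf x\in\mathbb R^N$ contain outliers, a common recovery model is

$$\min_{\mathbf x}F(\mathbf x)\equiv\|\mathbf{Ax}-\mathbf y\|_1+g(\mathbf x),\tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ and $g$ is a penalty. For convex problems with this structure, Nesterov [2] showed that smoothing followed by acceleration reaches accuracy $\varsigma$ in $\mathcal O(1/\varsigma)$ iterations. Beck and Teboulle [3] developed a general framework, which includes infimal convolution with any convex kernel whose gradient is globally Lipschitz.

Sun et al. [1] use the kernel $\frac12\|\mathbf B(\cdot)\|_2^p$. Their main result [1, Theorem 1] is an explicit iteration bound for convex $g$. It concerns $p\ge2$, the range fixed at the end of [1, Section 2]. For $p>2$ the gradient of the kernel is not globally Lipschitz, so the difficulty is to justify the prescribed step. They do so by differentiating the inner minimizer, splitting its coordinates by support, and bounding the resulting Hessian. The approximation error is estimated separately, and the APG rate is quoted from [4,5].

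Two other works treat this difficulty. Guzmán and Nemirovski [6] confine the inner minimizer to a compact set on which the kernel has a bounded Hessian. Kabgani, Zamani and Ahookhosh [7] deduce smoothness from Lipschitz continuity of the high-order proximal map. For $p>2$, both results as stated give a larger constant than the one needed in [1].

### 1.2. Contributions

Our contribution is a simpler proof of [1, Theorem 1]. We continue the kernel linearly from the point where its slope reaches the Lipschitz constant of the loss. This changes neither the smoothed loss nor the iterates. The two constants of [1] become the intercept and the largest curvature of the clipped profile, and the dependence of the inner minimizer on the data never has to be studied.

The tools are classical. The clipped kernel is the Pasch–Hausdorff envelope of the original one [8, Chapter 12], and for $p=2$ it is Huber's function [9]. Localizing the inner minimizer, as in [6], is the closest earlier idea. Obtaining differentiability from two one-sided bounds is familiar from Lasry and Lions [10]. Lemma 1 is the estimate of Beck and Teboulle [4], with the short argument found in [11] and [12, Appendix A]. We claim no novelty for it and include it so that the proof is complete.

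### 1.3. Outline and notation

Sections 2 and 3 contain the whole proof. Section 4 compares it with other arguments, treats the second smoothing of [1], and shows that the assumption $p\ge2$ cannot simply be dropped. Section 5 concludes.

For a fixed invertible $\mathbf B\in\mathbb R^{M\times M}$ and a vector $\mathbf w\in\mathbb R^M$, we write $|\mathbf w|=\|\mathbf{Bw}\|_2$. For a symmetric positive semidefinite $\mathbf H$, we write $\|\mathbf x\|_{\mathbf H}^2=\langle\mathbf x,\mathbf{Hx}\rangle$. Throughout, $g:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper and convex.

## 2. Smoothing approximation with a clipped kernel

In this section $p\ge2$, and $h:\mathbb R^M\to\mathbb R$ is convex and $L$-Lipschitz with respect to $|\cdot|$, where $L>0$.

**Definition 1** ([1, Definition 2]). The infimal convolution smoothing of $h$ is

$$f(\mathbf r)=\inf_{\mathbf u}\left\{h(\mathbf u)+\tfrac12|\mathbf r-\mathbf u|^p\right\}.\tag{2}$$

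The function $f$ is convex, because the expression in braces is jointly convex in $(\mathbf r,\mathbf u)$.

Let $\tau$ be the point where $t^p/2$ has slope $L$, that is, $\frac p2\tau^{p-1}=L$. Beyond $\tau$ we replace this power by its tangent line:

$$\omega(t)=\begin{cases}t^p/2,&0\le t\le\tau,\\ Lt-\delta,&t\ge\tau,\end{cases}\qquad \delta=\frac{p-1}{2}\tau^p=\frac{p-1}{p}L\tau.\tag{3}$$

A convex function lies above its tangents, so $Lt-\delta\le\omega(t)\le t^p/2$ for all $t\ge0$. Since $p\ge2$, the derivative $\omega'(t)=\min\{\frac p2t^{p-1},L\}$ is Lipschitz with constant

$$\rho=\frac{p(p-1)}2\tau^{p-2}=\frac{(p-1)L}{\tau}.\tag{4}$$

**Proposition 1.** *For every $\mathbf r$,*

$$f(\mathbf r)=\min_{\mathbf u}\left\{h(\mathbf u)+\omega(|\mathbf r-\mathbf u|)\right\},\tag{5}$$

*and (2) and (5) have a common minimizer $\tilde{\mathbf u}$ with $|\mathbf r-\tilde{\mathbf u}|\le\tau$.*

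**Proof.** If $|\mathbf r-\mathbf u|=\tau+s$ with $s>0$, move $\mathbf u$ a distance $s$ straight toward $\mathbf r$. The term $\omega$ falls by exactly $Ls$, and $h$ rises by at most $Ls$. Hence the minimum in (5) is attained on the compact ball $|\mathbf r-\mathbf u|\le\tau$. The objective in (2) equals that in (5) on this ball and is no smaller elsewhere. □

**Proposition 2.** *We have $h-\delta\le f\le h$. Moreover, $f$ is differentiable, and for all $\mathbf r,\mathbf d$,*

$$f(\mathbf r+\mathbf d)\le f(\mathbf r)+\langle\nabla f(\mathbf r),\mathbf d\rangle+\frac\rho2|\mathbf d|^2.\tag{6}$$

**Proof.** Taking $\mathbf u=\mathbf r$ gives $f\le h$. By (5),
$$f(\mathbf r)\ge h(\tilde{\mathbf u})+L|\mathbf r-\tilde{\mathbf u}|-\delta\ge h(\mathbf r)-\delta.$$

The derivative of $\frac\rho2t^2-\omega(t)$ vanishes at $0$ and is nondecreasing by (4). So this function is convex and nondecreasing on $[0,\infty)$, and $\frac\rho2|\mathbf w|^2-\omega(|\mathbf w|)$ is a differentiable convex function of $\mathbf w$. Its tangent inequality at $\mathbf w=\mathbf r-\tilde{\mathbf u}$ reads

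$$\omega(|\mathbf w+\mathbf d|)\le\omega(|\mathbf w|)+\langle\mathbf v,\mathbf d\rangle+\frac\rho2|\mathbf d|^2,\qquad \mathbf v=\frac p2|\mathbf w|^{p-2}\mathbf B^T\mathbf{Bw}.\tag{7}$$

Adding $h(\tilde{\mathbf u})$ and using (5) gives (6) with $\mathbf v$ in place of $\nabla f(\mathbf r)$. By convexity and the same bound for $-\mathbf d$,

$$f(\mathbf r+\mathbf d)\ge2f(\mathbf r)-f(\mathbf r-\mathbf d)\ge f(\mathbf r)+\langle\mathbf v,\mathbf d\rangle-\frac\rho2|\mathbf d|^2.$$

Thus $\nabla f(\mathbf r)$ exists and equals $\mathbf v$. □

**Remark 1.** It follows that $f(\mathbf{Ax}-\mathbf y)$ has gradient $\mathbf A^T\mathbf v$. This is the formula [1, Eq. (24)] used by the algorithm.

## 3. Algorithm and iteration bound

### 3.1. The APG framework

Let $\ell:\mathbb R^N\to\mathbb R$ be a differentiable convex loss, let $\mathbf H$ be symmetric positive semidefinite, and put

$$\Phi=\ell+g,\qquad P(\mathbf x,\mathbf z)=g(\mathbf x)+\ell(\mathbf z)+\langle\nabla\ell(\mathbf z),\mathbf x-\mathbf z\rangle+\tfrac12\|\mathbf x-\mathbf z\|_{\mathbf H}^2.$$

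Starting from $\mathbf x^{-1}=\mathbf x^0$ and $t_0=0$, iteration $k\ge1$ computes

$$t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad \mathbf z^k=\mathbf x^{k-1}+\frac{t_{k-1}-1}{t_k}(\mathbf x^{k-1}-\mathbf x^{k-2}),\qquad \mathbf x^k\in\arg\min_{\mathbf x}P(\mathbf x,\mathbf z^k).\tag{8}$$

This is the APG method of [1, Table 1], indexed so that $\mathbf x^k$ is the output of iteration $k$. As in [1], the minima in (8) are assumed to be attained, so that the method is defined. They need not be unique, and $\mathbf H$ may be singular. Note that $t_1=1$, $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge t_{k-1}+\frac12$. In particular, $t_k\ge(k+1)/2$.

### 3.2. Convergence analysis

**Lemma 1.** *Suppose that $\Phi(\mathbf x)\le P(\mathbf x,\mathbf z)$ for all $\mathbf x,\mathbf z$. Then, for every $\bar{\mathbf x}\in\operatorname{dom}g$ and $k\ge1$,*

$$\Phi(\mathbf x^k)-\Phi(\bar{\mathbf x})\le\frac{2\|\mathbf x^0-\bar{\mathbf x}\|_{\mathbf H}^2}{(k+1)^2}.\tag{9}$$

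**Proof.** The function $P(\mathbf x,\mathbf z^k)-\frac12\|\mathbf x-\mathbf x^k\|_{\mathbf H}^2$ is convex in $\mathbf x$, since its quadratic terms cancel. At $\mathbf x^k$ it has the same directional derivatives as $P(\cdot,\mathbf z^k)$, so $\mathbf x^k$ minimizes it too. Combining this with the hypothesis, and then using the convexity of $\ell$, we get

$$\Phi(\mathbf x^k)+\tfrac12\|\mathbf x-\mathbf x^k\|_{\mathbf H}^2\le P(\mathbf x,\mathbf z^k)\le\Phi(\mathbf x)+\tfrac12\|\mathbf x-\mathbf z^k\|_{\mathbf H}^2.\tag{10}$$

Put $e_k=\Phi(\mathbf x^k)-\Phi(\bar{\mathbf x})$ and $\mathbf s^k=t_k\mathbf x^k-(t_k-1)\mathbf x^{k-1}$. Then $\mathbf s^0=\mathbf x^0$, and (8) says that $\mathbf s^{k-1}=t_k\mathbf z^k-(t_k-1)\mathbf x^{k-1}$. Take $\mathbf x=(1-1/t_k)\mathbf x^{k-1}+\bar{\mathbf x}/t_k$ in (10), use the convexity of $\Phi$, and multiply by $t_k^2$:

$$t_k^2e_k+\tfrac12\|\bar{\mathbf x}-\mathbf s^k\|_{\mathbf H}^2\le t_{k-1}^2e_{k-1}+\tfrac12\|\bar{\mathbf x}-\mathbf s^{k-1}\|_{\mathbf H}^2.$$

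For $k=1$ we have $\mathbf x=\bar{\mathbf x}$, and the term containing $e_0$ is absent. Chaining these inequalities gives $t_k^2e_k\le\frac12\|\bar{\mathbf x}-\mathbf x^0\|_{\mathbf H}^2$, and (9) follows. □

**Theorem 1** ([1, Theorem 1]). *Let $p\ge2$, $\varsigma>0$, and let $g$ be proper and convex. Let $\mathbf B$ be a positive diagonal matrix whose extreme diagonal entries satisfy*

$$b_{\max}=2b_{\min}=\frac{4\sqrt M}{p}\left(\frac{p-1}{\varsigma}\right)^{\frac{p-1}p}.\tag{11}$$

*Let $f$ be given by (2) with $h=\|\cdot\|_1$. Let $\{\mathbf x^k\}$ be generated by (8) with $\ell(\mathbf x)=f(\mathbf{Ax}-\mathbf y)$ and*

$$\mathbf H=\rho\mathbf A^T\mathbf B^T\mathbf{BA},\qquad\rho=(p-1)\left(\frac p2\right)^{\frac1{p-1}}\left(\frac{\sqrt M}{b_{\min}}\right)^{\frac{p-2}{p-1}}.\tag{12}$$

*If $\mathbf x^*$ minimizes $F$ and $\bar{\mathbf x}$ minimizes the smoothed objective $\Phi$, then $F(\mathbf x^k)-F(\mathbf x^*)\le\varsigma$ for every integer*

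$$k\ge\max\left\{\frac{4(p-1)\sqrt{2M/p}\,\|\mathbf A(\mathbf x^0-\bar{\mathbf x})\|_2}{\varsigma}-1,\ 1\right\}.\tag{13}$$

**Proof.** Since $\|\mathbf w\|_1\le\sqrt M\|\mathbf w\|_2$, Section 2 applies with $L=\sqrt M/b_{\min}$. Substituting $\tau=(2L/p)^{1/(p-1)}$ in (4) gives the value of $\rho$ in (12). Condition (11) gives $\tau^p=\varsigma/(p-1)$, so $\delta=\varsigma/2$. Multiplying the constants in (3) and (4) gives $\rho\delta=(p-1)^2L^2/p$, and therefore

$$\rho b_{\max}^2=\frac{4M\rho}{L^2}=\frac{8M(p-1)^2}{p\varsigma}.\tag{14}$$

By Proposition 2, the hypothesis of Lemma 1 holds and $F-\varsigma/2\le\Phi\le F$. In particular, $\Phi(\bar{\mathbf x})\le\Phi(\mathbf x^*)\le F(\mathbf x^*)$. Hence

$$F(\mathbf x^k)-F(\mathbf x^*)\le\frac\varsigma2+\Phi(\mathbf x^k)-\Phi(\bar{\mathbf x})\le\frac\varsigma2+\frac{16M(p-1)^2\|\mathbf A(\mathbf x^0-\bar{\mathbf x})\|_2^2}{p\varsigma(k+1)^2}.$$

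Under (13), the last term is at most $\varsigma/2$. □

**Remark 2.** The only property of $\bar{\mathbf x}$ used is $\Phi(\bar{\mathbf x})\le F(\mathbf x^*)$. So the theorem also holds with $\bar{\mathbf x}=\mathbf x^*$, and then the distance in (13) does not depend on the smoothing.

## 4. Extensions

### 4.1. Related proofs

Each of the following routes to an iteration bound ends with Lemma 1. They differ in how they reach an inequality of the form (6).

| Route | Ingredients | Constant for $p>2$ |
|---|---|---|
| Sun et al. [1, Section 2.2 and Appendix B] | Optimality conditions, derivative of $\tilde{\mathbf u}$ split by support, shrinkage formula, Hessian of $f$, bound on $\mathbf r-\tilde{\mathbf u}$ | $\rho$ |
| Dual smoothing [2], adapted to (2) | Conjugate of the infimal convolution, strong convexity of $\Vert\mathbf B^{-1}\mathbf v\Vert_2^{p/(p-1)}$ on a cube, duality between strong convexity and smoothness | $\rho$ |
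| Local smoothing [6, Section 2] | Localization, optimality conditions, Hessian bound for the kernel, transfer of this bound to $f$ | Larger, as stated |
| High-order envelopes [7, Theorems 8 and 9] | Differentiability theorem, monotonicity of $\partial h$, two duality map inequalities, Lipschitz continuity of $\tilde{\mathbf u}$, localization | Larger |
| This paper | Moving $\mathbf u$ along a segment, convexity of $\frac\rho2t^2-\omega(t)$ | $\rho$ |

The earlier routes estimate how a gradient or an optimizer changes from one point to another. Clipping removes this step. Inequality (7) holds for every $\mathbf d$, however large, so the single point $\tilde{\mathbf u}$ serves as a competitor at every $\mathbf r+\mathbf d$.

### 4.2. The $\ell_{\varepsilon,p}$-norm smoothing

The second smoothing in [1] is $\ell(\mathbf x)=\sum_m\psi_m([\mathbf{Ax}-\mathbf y]_m)$, where $\psi_m(t)=(|t|^p+\varepsilon_m^p)^{1/p}$ and $\varepsilon_m>0$. Its iteration bound [1, Theorem 2] is stated there without proof. We prove it for $p\ge2$.

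**Theorem 2.** *Let $p\ge2$, let $g$ be proper and convex, and suppose that $\sum_m\varepsilon_m=2M\varepsilon_{\min}=\varsigma/2$. Let $\{\mathbf x^k\}$ be generated by (8) with this loss and $\mathbf H=(p-1)\mathbf A^T\operatorname{diag}(1/\varepsilon_m)\mathbf A$. If $\mathbf x^*$ minimizes $F$ and $\bar{\mathbf x}$ minimizes $\Phi$, then $F(\mathbf x^k)-F(\mathbf x^*)\le\varsigma$ for every integer*

$$k\ge\max\left\{4\sqrt{M(p-1)}\,\|\mathbf A(\mathbf x^0-\bar{\mathbf x})\|_2/\varsigma-1,\ 1\right\}.$$

**Proof.** Since $|t|\le\psi_m(t)\le|t|+\varepsilon_m$, we have $F\le\Phi\le F+\varsigma/2$. Also,

$$0\le\psi_m''(t)=\frac{p-1}{\varepsilon_m}\left(\frac{|t|}{\psi_m(t)}\right)^{p-2}\left(\frac{\varepsilon_m}{\psi_m(t)}\right)^{p+1}\le\frac{p-1}{\varepsilon_m}.$$

So Lemma 1 applies, and with $\varepsilon_{\min}=\varsigma/(4M)$ it gives

$$F(\mathbf x^k)-F(\mathbf x^*)\le\frac\varsigma2+\frac{8M(p-1)\|\mathbf A(\mathbf x^0-\bar{\mathbf x})\|_2^2}{\varsigma(k+1)^2}\le\varsigma.\qquad\square$$

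### 4.3. The range of the exponent

Both smoothings are defined in [1] for all $p>1$, but neither iteration bound holds throughout that range. Take $M=N=2$, $\mathbf A=\mathbf I$, $g=0$, $\mathbf y=(2,0)$, $\mathbf x^0=\mathbf 0$ and $\varsigma=1$. Then $\mathbf x^*=\bar{\mathbf x}=\mathbf y$, $F(\mathbf x^*)=0$ and $F(\mathbf x^0)=2$.

For Theorem 1, let $p=9/8$ and $\mathbf B=\operatorname{diag}(b,2b)$, where (11) gives $\frac p2b=2^{1/6}$. The right side of (13) is $1$. At $\mathbf r=(-2,0)$, the minimizer in (2) has $\tilde u_2=0$. It has $\tilde u_1<0$, because the slope of the kernel at $\mathbf u=\mathbf 0$ is $\frac p2b(2b)^{p-1}>1$. Stationarity in $u_1$ then gives the gradient $\mathbf v=(-1,0)$. The algebraic identity (14) gives $\rho b^2=1/18$. Thus $\mathbf x^1=(18,0)$ and $F(\mathbf x^1)=16>\varsigma$.

For Theorem 2, let $p=65/64$ and $(\varepsilon_1,\varepsilon_2)=(1/8,3/8)$. The bound again predicts one iteration. Here $H_{11}=1/8$ and $-\psi_1'(-2)=(2/\psi_1(2))^{p-1}\ge16/17$. So $x_1^1>7$ and $F(\mathbf x^1)>5$.

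## 5. Conclusion

We proved the iteration bound of [1], for convex penalties and $p\ge2$, with the same algorithm, parameters and constants. A Lipschitz loss never uses the part of the kernel that is steeper than the loss itself. Once that part is replaced by a line, the smoothing analysis reduces to a function of one variable. This reduction applies to every convex Lipschitz loss and every invertible scale matrix.
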